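# On Bandwidth, Minimum Cuts and Individual Regret in Cooperative Nonstochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative nonstochastic bandits with $K$ arms, $N$ agents and horizon $T$ on a network whose edges carry a limited number of bits. We show that an adaptive adversary who overhears the network forces regret $\Omega(\sqrt{KT/F(v)})$ on agent $v$, where $F(v)$ is a minimum cut value. For large $K$ and $T$, this is the minimax regret of $v$ up to a constant factor on every network. With one-bit edges we obtain the degree lower bound stated by Yi and Vojnović, which fails for the oblivious adversaries they consider. We also show that overhearing is essential. If the adversary sees only actions, then $\tilde O(\sqrt T)$ bits over the whole horizon give every agent regret $O(\sqrt{KT/N})$, while $\Omega(\sqrt T)$ messages are needed to beat the single-agent rate.

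## 1 Introduction

Agents facing a common decision problem can learn faster by sharing their observations. How much faster should depend on how much the network can carry. We examine this question for the nonstochastic multi-armed bandit problem, in which $N$ agents repeatedly choose among $K$ arms, see only their own losses, and exchange delayed messages over a graph.

Let $\mathcal N(v)$ consist of agent $v$ and its neighbors. Yi and Vojnović (2023) achieve individual regret $O(\sqrt{KT/|\mathcal N(v)|})$ for large $K$ and $T$. Their Theorem 4.1 states a matching lower bound. The argument is that $v$ receives $O(|\mathcal N(v)|)$ bits per step, and that by a theorem of Shamir (2014), $b$ bits per step force regret $\Omega(\sqrt{KT/b})$.

Shamir's theorem, however, requires each message to be computed from the current loss vector and the earlier messages alone. A neighbor has its own memory and other sources, and can simply recommend an arm. In fact the stated bound is false. On a star with $K$ agents, the center-based bound of Bar-On and Mansour (2019) gives each leaf regret at most $8\sqrt{T\log K}$, although $|\mathcal N(v)|=2$.

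This leaves open whether counting bits can bound individual regret at all. In this work we show that it can, identify the adversaries for which it does, and determine which bits must be counted.

### 1.1 Summary of our contributions

Suppose that edge $e$ carries $b_e$ bits per step, and let $\partial S$ be the set of edges leaving a set of agents $S$. Define

$$F(v)=\min_{S\ni v}\Big(|S|+\sum_{e\in\partial S}b_e\Big).$$

We show that an adversary who overhears the network can force

$$R_T^v=\Omega\Big(\min\Big\{T,\sqrt{KT/F(v)}\Big\}\Big).$$

This holds for arbitrary coding and unlimited memory, even if the agents outside the minimizing set have full information. We give a matching upper bound for any prescribed agent in any network, when $K$ and $T$ are large. With one-bit edges, $F(v)=|\mathcal N(v)|$. If the delay is also one, then for every $K$ and large $T$ the minimax regret of $v$ is

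$$\Theta\Big(\sqrt{\big(K/|\mathcal N(v)|+\log K\big)T}\Big),$$

which is the expression stated by Yi and Vojnović.

Against an adaptive adversary who sees only actions, cuts no longer matter. On any connected network, with $K$ large, all agents attain regret $O(\sqrt{KT/N})$ using $\mathrm{poly}(K,N,\log T)\sqrt T$ bits in total. The exponent of $T$ is optimal: an agent who receives $o(\sqrt T)$ messages has regret $\Omega(\sqrt{KT})$.

Finally, we show that the cut bound has no analogue for average regret, even when the network is overheard.

### 1.2 Related work

The network model is due to Cesa-Bianchi et al. (2019). Their algorithm sends a distribution over arms at every step, as do those of Bar-On and Mansour (2019) and Yi and Vojnović (2023). Qiu et al. (2026) obtain regret $\tilde O(\sqrt{(\rho^{-1/2}+K/N)T})$, where $\rho$ is a spectral gap, even for agent-specific losses. They assume an oblivious adversary and send $K$ real numbers per edge per step. The term $\sqrt{KT/N}$ is unavoidable (Seldin et al., 2014). For stochastic losses, Barnea et al. (2025) show that messages of logarithmic size suffice.

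The closest lower bounds are those of Shamir (2014) and Kanade et al. (2012). The latter study two experts whose payoffs arrive at one of $k$ sites. They show that regret $o(\sqrt{kT})$ against an adaptive adversary requires about $T/k$ messages. That bound does not involve message size, the number of arms or the graph. Van der Hoeven et al. (2022) study bit constraints for joint regret in online convex optimization.

Our lower bounds use a posterior martingale, as in repeated games with incomplete information (Aumann and Maschler, 1995). Penalizing the arms that the learner favors is familiar from memory lower bounds (Peng and Rubinstein, 2023). Lemma A.2 is a sequential analogue of an inequality of Kontorovich (2025).

Our algorithms use the hybrid regularizer of Zimmert and Seldin (2020), stabilized by a log-barrier as in Bubeck et al. (2018). The second algorithm also draws on channel synthesis (Cuff, 2013), modular encoding with side information (Mayekar et al., 2021) and dyadic counters (Dwork et al., 2010).

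### 1.3 Organization of the paper

Section 2 sets up the model. Upper bounds are in Section 3 and lower bounds in Section 4. Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

## 2 Problem formulation

The arms are $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. The $N\ge2$ agents are the vertices of a connected undirected graph $G=(\mathcal V,\mathcal E)$. Each edge has delay $d\ge1$ and an integer capacity $b_e\ge1$. The agents know these parameters and the horizon $T$. Step $t$ proceeds as follows.

1. The adversary fixes $\ell_t\in[0,1]^K$.
2. All agents observe a fresh shared random variable $\omega_t$.
3. Each agent $v$ plays an arm $I_t(v)$ and observes $\ell_t(I_t(v))$.
4. Each agent sends a binary string, possibly empty, to each neighbor. It then receives the strings sent to it at step $t-d$.

An agent's *view* is everything it has observed, played and sent so far. Each action and message is drawn from a distribution determined by the view. This loses no generality, since stored private coins can be replaced by conditional distributions. An algorithm *respects the capacities* if, against every adversary considered, the expected number of bits sent over each edge $e$ in each direction is at most $b_eT$.

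We distinguish three adversaries, all of whom know the algorithm.

- An *oblivious* adversary fixes the losses in advance.
- An *adaptive* adversary sees the past actions.
- An *eavesdropping* adversary sees the past actions, messages and shared random variables.

The last two coincide if there is no shared randomness and the messages are determined by actions and losses. This is the case for Exp3-Coop, center-based Exp3, and both algorithms of Yi and Vojnović.

The individual and average regrets are

$$R_T^v=\mathbb E\sum_{t=1}^T\ell_t(I_t(v))-\min_{i\in\mathcal A}\mathbb E\sum_{t=1}^T\ell_t(i),\qquad R_T=\frac1N\sum_{v\in\mathcal V}R_T^v .$$

These are pseudo-regrets, so our lower bounds also hold with the minimum inside the expectation.

**Additional notation.** Let $\Delta$ be the diameter of $G$. Let $\lambda$ be the minimum of $\sum_{e\in\partial S}b_e$ over $\emptyset\ne S\ne\mathcal V$. For $S\ni v$, each member of $\mathcal N(v)$ either lies in $S$ or contributes an edge to $\partial S$. Hence

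$$|\mathcal N(v)|\le F(v)\le\min\Big\{N,\ 1+\sum_{e\ni v}b_e\Big\}. \tag{1}$$

Inequalities between vectors are coordinatewise. All implied constants are universal.

## 3 Algorithms and regret upper bounds

Throughout this section we assume $T\ge(KNd)^{C_0}$ for a large universal constant $C_0$. Let $\Lambda=\log T$, and let $W$ be the largest power of two not exceeding $\sqrt T/(K^4\Lambda^3)$. *Epoch* $k\ge0$ consists of the steps in $(kW,(k+1)W]$.

### 3.1 A flow-based follow-the-regularized-leader algorithm

Both of our algorithms imitate a *reference learner*, specified by a set of $n$ agents called *explorers* and a lag $D\le2N(d+1)$. Put

$$f(x)=-\frac{2\sqrt x}{\eta}+\frac{x\log x}{\zeta}-\beta\log x,\qquad \eta=\sqrt{\frac nT},\quad \zeta=\sqrt{\frac{\log K}{(D+1)T}},\quad \beta=\frac{\sqrt T}{K\Lambda}.$$

Let $\Psi(p)=\sum_if(p_i)$, and let $p(y)$ minimize $\langle p,y\rangle+\Psi(p)$ over the simplex.

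At step $t$, each explorer is *active* with probability $1/4$. An active explorer plays an arm drawn from a distribution $\mu_t$, and rounds its loss to a random bit with the same mean. These draws are independent and are made using $\omega_t$. Let $X_t^u(i)$ indicate that $u$ was active, played $i$ and obtained the bit 1. Define

$$\hat\ell_t(i)=\frac4{n\mu_t(i)}\sum_uX_t^u(i),\qquad \hat L_t=\sum_{s\le t}\hat\ell_s,$$

both being zero for $t\le0$. For $t$ in epoch $k$, set

$$\mu_t=p(\hat L_{(k-1)W}),\qquad p_t=p(\hat L_{t-D-1}).$$

An explorer *follows* a distribution $p\ge\mu_t/4$ by playing from $(4p-\mu_t)/3$ when it is inactive. Any other agent follows $p$ by playing from $p$. In both cases the arm has law $p$.

Anyone who knows $\mu_t$ can compute from $\omega_t$ which explorers were active and what they played. Reporting an observation therefore takes one bit.

> **Algorithm 1: Flow-based FTRL for agent $v$**
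>
> 1. Choose paths to $v$ from $F(v)$ distinct agents, using each edge $e$ at most $b_e$ times in each direction. These agents are the explorers.
> 2. Each active explorer sends its bit along its path.
> 3. Agent $v$ follows $p_t$. The other agents follow $\mu_t$.
> 4. After each epoch, $v$ sends that epoch's $K$ totals $\sum_{t,u}X_t^u(i)$ down a spanning tree, one bit per step.

#### 3.1.1 Individual regret upper bound

**Theorem 3.1.** *The following bounds hold against eavesdropping adversaries, for algorithms that respect the capacities.*

*(i) For any prescribed agent $v$, Algorithm 1 has*

$$R_T^v=O\Big(\sqrt{KT/F(v)}+\sqrt{Nd\log(K)T}\Big).$$

*If all capacities equal one, the factor $N$ can be dropped.*

*(ii) A variant of Algorithm 1 has, for all agents $u$ simultaneously,*

$$R_T^u=O\Big(\sqrt{KT/\min\{N,\lambda\}}+\sqrt{Nd\log(K)T}\Big).$$

The proof uses two lemmas. The first bounds the regret of the reference learner.

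**Lemma 3.2.** *Against any eavesdropping adversary, for every arm $i$,*

$$\mathbb E\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big)=O\Big(\sqrt{KT/n}+\sqrt{(D+1)\log(K)T}\Big).$$

The second shows that $p(\cdot)$ is stable and nearly linear. We write $\nabla p$ for its Jacobian.

**Lemma 3.3.** *Suppose that $p_i(y)|a_i|\le\beta\delta$ for all $i$, where $K\delta\le1/100$. Then, for all $i$:*

*(i) $|(\nabla p(y)a)_i|\le2K\delta\,p_i(y)$;*

*(ii) $|\log(p_i(y+a)/p_i(y))|\le4K\delta$;*

*(iii) $\|p(y+a)-p(y)-\nabla p(y)a\|_1\le60K^2\delta^2$.*

Stability keeps $p_t$ within a factor two of $\mu_t$, so the explorers need only infrequent updates. The paths exist by the max-flow min-cut theorem.

### 3.2 An algorithm with sublinear communication

Now let every agent be an explorer and take $D=\Delta(d+1)$. A packet sent at step $s$ along a shortest path arrives by the end of step $s+D$.

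For $t$ in epoch $k$, the window $(\max\{k-1,0\}W,\ t-D-1]$ has length less than $2W$. The binary expansion of its length splits it into a family $\mathcal J_t$ of at most $\Lambda$ dyadic intervals, of distinct and decreasing lengths. Each $J\in\mathcal J_t$ lies in one epoch, and we denote that epoch's sampling distribution by $\mu_J$. With $C_J^u=\sum_{s\in J}X_s^u$, agent $v$ computes

$$y_t^v(i)=\hat L_{(k-1)W}(i)+\sum_{J\in\mathcal J_t}\frac{4C_J^v(i)}{\mu_J(i)}.$$

What it lacks is the difference $a_t^v=\hat L_{t-D-1}-y_t^v$, that is,

$$a_t^v(i)=\sum_{J\in\mathcal J_t}\frac4{N\mu_J(i)}\sum_{u\ne v}\big(C_J^u(i)-C_J^v(i)\big). \tag{2}$$

Two devices supply a fresh estimate of this difference at every step.

**Signs.** A sender holding $\alpha\in[0,1]$ can give a receiver $\tau$ independent $\pm1$ signs of mean $\alpha$ as follows. Both read $Z_0\sim\mathrm{Bin}(\tau,1/2)$ from the shared randomness. The sender draws $Z\sim\mathrm{Bin}(\tau,(1+\alpha)/2)$, maximally coupled with $Z_0$, and transmits $Z$ only if $Z\ne Z_0$. The receiver arranges $Z$ plus signs and $\tau-Z$ minus signs by a shared random permutation. By Pinsker's inequality, a packet is sent with probability at most $\alpha\sqrt\tau$.

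**Residues.** For an interval of length $\tau$, let $w_\tau=4\sqrt{\tau\Lambda}$ and

$$\mathrm{res}_o(z)=(z+2ow_\tau)\bmod4w_\tau,\qquad o\in\{0,1\}.$$

For each $z$, exactly one offset $o=o(z)$ gives $\mathrm{res}_o(z)\in[w_\tau,3w_\tau)$. For this offset,

$$|z'-z|<w_\tau\quad\Longrightarrow\quad z'-z=\mathrm{res}_o(z')-\mathrm{res}_o(z). \tag{3}$$

Put $A=\beta/(10^4K\Lambda)$. Our assumption on $T$ gives $4w_W\le A$.

> **Algorithm 2: FTRL with sublinear communication**
>
> 1. After each epoch, every agent sends its $K$ counts for that epoch to all others.
> 2. At the last step $s_J$ of each dyadic interval $J$ with $|J|\le W$, for all $u\ne v$, $i$ and $o$, agent $u$ gives $v$ a list of $|J|$ signs of mean $\mathrm{res}_o(C_J^u(i))/A$.
> 3. At step $t$, agent $v$ forms $\tilde a_t^v$ by replacing each difference in (2) by $A\xi-\mathrm{res}_o(C_J^v(i))$. Here $o=o(C_J^v(i))$, and $\xi$ is sign number $t-D-s_J$ of the corresponding list.
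> 4. Agent $v$ follows $\tilde p_t^v=p(y_t^v)+\nabla p(y_t^v)\tilde a_t^v$.

#### 3.2.1 Individual regret upper bound

**Theorem 3.4.** *Against any adaptive adversary, Algorithm 2 gives every agent*

$$R_T^v=O\Big(\sqrt{KT/N}+\sqrt{\Delta d\log(K)T}\Big).$$

*The expected number of bits crossing each edge during all $T$ steps is $O(K^5N^2\sqrt T\log^5T)$.*

In particular, the algorithm respects unit capacities. The exponent arises as follows. Over $\tau$ steps, the counts of two agents differ by about $\sqrt\tau$, so the signs need a bias of only about $\sqrt{\tau/T}$. Each of the $T/\tau$ intervals then triggers a packet with probability about $\tau/\sqrt T$.

#### 3.2.2 Average regret upper bound

For average regret the signs are unnecessary, because the agents' errors cancel.

**Theorem 3.5.** *Take $D=0$, keep only step 1 of Algorithm 2, and let each agent $v$ follow $p(y_t^v)$. The communication bound of Theorem 3.4 holds, and against any eavesdropping adversary*

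$$R_T=O\Big(\sqrt{KT/N}+\sqrt{\log(K)T}\Big).$$

## 4 Regret lower bounds

**Theorem 4.1.** *For every network, every $K\ge2$ and $T\ge1$, every algorithm that respects the capacities, and every agent $v$, some eavesdropping adversary forces*

$$R_T^v=\Omega\Big(\min\Big\{T,\sqrt{KT/F(v)}\Big\}\Big).$$

Together with Theorem 3.1, this shows that the minimax regret of $v$ is $\Theta(\sqrt{KT/F(v)})$ whenever $K/\log K\ge N^2d$ and $T\ge(KNd)^{C_0}$. For unit capacities and $d=1$, adding the full-information bound $\Omega(\sqrt{T\log K})$ (Cesa-Bianchi and Lugosi, 2006) gives the rate in Section 1.1 for every $K$.

The next theorem shows that the exponent of $T$ in the communication cost of Algorithm 2 is optimal.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $K\ge4$ and $T\ge K^2$. Suppose that, against every adaptive adversary, the expected number of steps at which $v$ receives a nonempty message is at most $c\sqrt T$. Then some adaptive adversary forces $R_T^v\ge c\sqrt{KT}$, however long the messages are.*

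Both proofs use the same construction. Let $m=\lfloor K/2\rfloor$. Given a block length $B\le T$, let $M=\lfloor T/B\rfloor$ and $\epsilon=1/\lceil5\sqrt M\rceil$, so that

$$M\epsilon^2\le0.04,\qquad MB\epsilon\ge\sqrt{BT}/9. \tag{4}$$

Draw independent uniform vectors $\sigma_1,\dots,\sigma_M\in\{\pm1\}^m$. They drive $m$ random walks that start at $x_0=0$ and are absorbed at $\pm1$:

$$x_k(j)=x_{k-1}(j)+\epsilon\,\sigma_k(j)\,\mathbb I\{|x_{k-1}(j)|<1\}.$$

Define a martingale of distributions on the first $2m$ arms by

$$\pi_k(2j-1)=\frac{1+x_k(j)}{2m},\qquad \pi_k(2j)=\frac{1-x_k(j)}{2m}.$$

Let $k=k(t)$ be the block containing step $t$. Let $\mathcal H_t$ be generated by $\sigma_1,\dots,\sigma_k$ and a specified part of the history before $t$. The adversary sets

$$q_t(i)=\mathbb P(I_t(v)=i\mid\mathcal H_t),\qquad \ell_t(i)=\mathbb I\{q_t(i)>\pi_k(i)\}. \tag{5}$$

This is a valid recursive definition, because $I_t(v)$ is chosen without seeing $\ell_t$. All losses after step $MB$ are zero.

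Our first lemma says that the agent must track the martingale.

**Lemma 4.3.** *For some fixed value of $(\sigma_1,\dots,\sigma_M)$, the adversary (5) forces*

$$R_T^v\ge\frac12\sum_{t\le MB}\mathbb E\|q_t-\pi_{k(t)}\|_1,$$

*where the expectation on the right includes the random $\sigma_k$.*

The second says that tracking takes order $K$ new bits per block.

**Lemma 4.4.** *Let $U_k$ be independent of $\sigma_k$ and determine $\sigma_1,\dots,\sigma_{k-1}$. Let $Y_k$ be discrete variables whose entropies, in bits, sum to at most $Mm/2$. If each $r_t\in\mathbb R^K$ is a function of $(U_{k(t)},Y_{k(t)})$, then*

$$\frac1{MB}\sum_{t\le MB}\mathbb P\big(\|r_t-\pi_{k(t)}\|_1\ge0.03\epsilon\big)\ge0.04.$$

This is why a well-informed neighbor cannot help by recommending an arm. An overheard recommendation concentrates $q_t$, and rule (5) then penalizes that arm.

## 5 Examples

Let all capacities equal $b$, and let $K$ and $T$ be large.

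**Cycles.** Here $F(v)=\min\{N,1+2b\}$. Against an eavesdropper, regret falls as $b^{-1/2}$ until $b$ is of order $N$. Against an adaptive adversary, the rate $\sqrt{KT/N}$ is reached with $o(1)$ bits per step.

**Stars.** The hub has $F=N$ and a leaf has $F=\min\{N,1+b\}$. Take $N=K$ and $b=O(\log K)$, enough for the hub to name an arm at every step. An eavesdropper still forces regret $\Omega(\sqrt{KT/\log K})$ on a leaf.

**Bottlenecks.** Suppose $v$ lies in a clique of size $s$ that is attached to the rest of the network by one edge. Then $F(v)\le s+b$, although $v$ can receive at least $(s-1)b$ bits per step. Counting bits at the agent alone is therefore not tight.

**Vertex-transitive graphs.** The edge connectivity of a connected vertex-transitive graph equals its degree (Mader, 1971). By (1), $F(v)\le2\min\{N,\lambda\}$. Theorem 3.1(ii) is thus optimal for all agents simultaneously.

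## 6 Conclusion

Counting bits gives the correct individual regret when the adversary overhears the network, provided that the bits are counted across a minimum cut. When the adversary sees only actions, the communication needed drops from linear in $T$ to $T^{1/2+o(1)}$.

Three questions remain. First, Theorem 3.1(i) serves one prescribed agent and gives no guarantee to the others. We do not know whether all agents of an irregular network can attain their cut bounds at once. Second, our algorithms use shared randomness, whose necessity is open. Third, the dependence on $K$ and $N$ in Theorem 3.4's communication bound is not matched by Theorem 4.2.

## Appendix

### A.1 Upper bounds

Let $h=1/f''$. Since $f''(x)=x^{-3/2}/(2\eta)+1/(\zeta x)+\beta/x^2$, the function $h$ is increasing and

$$h(x)\le\min\{2\eta x^{3/2},\ \zeta x,\ x^2/\beta\}. \tag{6}$$

The map $f'$ is a bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $\phi$ satisfies $\phi'=h\circ\phi$, so $\phi$ is increasing and convex. The optimality conditions give $p_i(y)=\phi(\theta(y)-y_i)$, where the normalizer $\theta(y)$ is nondecreasing in each coordinate of $y$.

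#### A.1.1 Proof of Lemma 3.3

Write $p_i=p_i(y)$ and $h_i=h(p_i)$. Implicit differentiation gives

$$(\nabla p(y)a)_i=-h_ia_i+\sum_j\frac{h_ih_j}{\sum_lh_l}\,a_j. \tag{7}$$

By (6), $h_i\le p_i^2/\beta$ and

$$\frac{h_ih_j}{\sum_lh_l}\le\min\{h_i,h_j\}\le\frac{p_ip_j}\beta.$$

Each of the $K+1$ terms in (7) is thus at most $\delta p_i$ in absolute value. This proves (i).

As long as $p(y+sa)\le2p(y)$, the same calculation gives $|\frac{d}{ds}\log p_i(y+sa)|\le4K\delta$. Since $4K\delta<\log2$, the condition holds for all $s\in[0,1]$ by continuity. This proves (ii).

By (ii) and the form of $f''$, each $h_i$ changes along the segment by a factor between $e^{-8K\delta}$ and $e^{8K\delta}$. Each term of (7) therefore changes by at most $(e^{24K\delta}-1)\delta p_i\le30K\delta^2p_i$. Summing over terms and arms, and integrating over $s$, proves (iii). ∎

#### A.1.2 An auxiliary lemma

**Lemma A.1.** *The sampling distributions of consecutive epochs are within a factor two of each other. Both $p_t$ and $p(y_t^v)$ are within a factor two of $\mu_t$.*

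*Proof.* Let $\nu_k=p(\hat L_{kW})$, so that $\mu_t=\nu_{k-1}$ in epoch $k$. Suppose that $\nu_{k-1}\le2\nu_{k-2}$, which is true for $k=0$.

Since $D\le W$, for $t$ in epoch $k$ each of $\hat L_{kW}$, $\hat L_{t-D-1}$ and $y_t^v$ has the form $\hat L_{(k-1)W}+a$ with

$$0\le a_i\le\frac{4W}{\nu_{k-2}(i)}+\frac{4W}{\nu_{k-1}(i)}\le\frac{12W}{\nu_{k-1}(i)}.$$

Apply Lemma 3.3(ii) with $\delta=12W/\beta$, noting that $K\delta\le12/(K\Lambda)^2\le1/100$. This proves the claims for epoch $k$ and continues the induction. ∎

#### A.1.3 Proof of Lemma 3.2

For $a\ge0$, monotonicity of $\theta$ and convexity of $\phi$ give

$$p_j(y+a)\ge\phi(\theta(y)-y_j-a_j)\ge p_j(y)-h(p_j(y))a_j.$$

The be-the-leader inequality states that $\sum_t\langle p(\hat L_t)-z,\hat\ell_t\rangle\le\Psi(z)-\min\Psi$ for every distribution $z$. Combining the two,

$$\sum_t\langle p_t-z,\hat\ell_t\rangle\le\Psi(z)-\min\Psi+\sum_{t,j}h(p_t(j))\,\hat\ell_t(j)\sum_{s=t-D}^t\hat\ell_s(j). \tag{8}$$

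Let $\mathbb E_t$ condition on $\ell_t$ and the history before step $t$. Then $\mathbb E_t\hat\ell_t=\ell_t$. By independence of the explorers and Lemma A.1,

$$\mathbb E_t\hat\ell_t(j)^2\le1+\frac4{n\mu_t(j)}\le1+\frac8{np_t(j)}.$$

For $t-D\le s<t$, the vector $p_t$ is determined before step $s$. Applying $\mathbb E_t$ and then $\mathbb E_s$ gives $\mathbb E[h(p_t(j))\hat\ell_t(j)\hat\ell_s(j)]\le\mathbb E\,h(p_t(j))$. By (6), the last term of (8) therefore has expectation at most $T(\zeta(D+1)+16\eta\sqrt K/n)$.

Take $z=(1-1/T)e_i+\mathbf 1/(KT)$. Its total loss exceeds that of arm $i$ by at most one, and

$$\Psi(z)-\min\Psi\le2\sqrt K/\eta+\log(K)/\zeta+\beta K\log(KT).$$

The resulting bound is $18\sqrt{KT/n}+2\sqrt{(D+1)\log(K)T}+2\sqrt T+1$. ∎

#### A.1.4 Proof of Theorem 3.1

(i) Replace each edge $e$ by $b_e$ arcs in each direction, and add a source with one arc to every agent. The minimum cut between the source and $v$ is $F(v)$. By Menger's theorem there are $F(v)$ arc-disjoint simple paths from the source to $v$. Deleting the source gives the paths of step 1.

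Each hop takes at most $d+1$ steps, so $v$ can compute $p_t$ with $D=2N(d+1)$. For unit capacities, take $\mathcal N(v)$ as the explorers and $D=d$.

Collecting and broadcasting an epoch's totals takes at most

$$2N(d+1)+K\lceil\log_2(NW+1)\rceil\le W/4$$

steps. Hence every agent knows $\mu_t$ in time. No headers are needed, because the routes are fixed and the shared randomness identifies the active explorers. Per step and direction, edge $e$ carries on average at most $b_e/4$ bits of observations and $1/4$ bit of totals.

By Lemma A.1, $p_t\ge\mu_t/2$, so $v$ can follow $p_t$. Lemma 3.2 completes the proof.

(ii) Fix any $v$. Since $F(v)\ge\min\{N,\lambda\}$, we may keep $n=\min\{N,\lambda\}$ of the paths.

Edmonds' theorem states that if at least $\lambda$ arcs enter every nonempty vertex set avoiding $v$, then there are $\lambda$ arc-disjoint spanning arborescences rooted at $v$. Apply it to the digraph without the source. Let $v$ forward the bits of the $j$-th explorer down the $j$-th arborescence.

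This adds an average load of at most $b_e/4$. Every agent now receives every bit within $D=2N(d+1)$ steps, so all agents can follow $p_t$. ∎

#### A.1.5 Proof of Theorem 3.4

*The algorithm is well defined.* If $J\in\mathcal J_t$, the later intervals of $\mathcal J_t$ have total length less than $|J|$. Hence $1\le t-D-s_J\le|J|$. The required sign therefore exists, has arrived, and is used at no other step.

By Lemma A.1, $p(y_t^v)\le4\mu_J$ for $J\in\mathcal J_t$. Each replacement in step 3 is at most $2A$ in absolute value. Thus

$$p_i(y_t^v)\,|\tilde a_t^v(i)|\le32\Lambda A\le\beta/(100K).$$

Lemmas 3.3(i) and A.1 give $\tilde p_t^v\ge0.98\,p(y_t^v)\ge\mu_t/4$. The coordinates of $\tilde p_t^v$ sum to one by (7).

*Regret.* The adversary sees only actions. The actions depend on the randomness of the sign procedure only through the signs already used. Given their means, the signs are independent. Hence the joint law of the losses, actions and variables $X_t^u$ is unchanged if each sign is drawn only at the step where it is used, after the loss is fixed. We analyze this equivalent process, to which Lemma 3.2 applies.

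The variables $X_s^u(i)-X_s^v(i)$ are martingale differences bounded by one. Azuma's inequality gives

$$\mathbb P\big(|C_J^u(i)-C_J^v(i)|\ge w_{|J|}\big)\le2T^{-8}.$$

Let $\mathcal G_t$ be the event that no such deviation occurs for any $u,v,i$ and $J\in\mathcal J_t$. It is determined before step $t$ and has probability at least $1-1/T$.

On $\mathcal G_t$, equation (3) gives $\mathbb E_t\tilde a_t^v=a_t^v$. The conditional law of $I_t(v)$ is then $p(y_t^v)+\nabla p(y_t^v)a_t^v$. Also on $\mathcal G_t$, since the interval lengths are distinct powers of two,

$$p_i(y_t^v)\,|a_t^v(i)|\le16\sum_{J\in\mathcal J_t}w_{|J|}\le220\sqrt{W\Lambda}. \tag{9}$$

Take $\delta=220\sqrt{W\Lambda}/\beta$, so that $K^2\delta^2\le220^2/\sqrt T$. By Lemma 3.3(iii), the conditional law of $I_t(v)$ is within $O(T^{-1/2})$ of $p_t$ in $\ell_1$ norm. The regret of $v$ thus exceeds the bound of Lemma 3.2 by $O(\sqrt T)$.

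*Communication.* A list of length $\tau$ triggers a packet with probability at most $4w_\tau\sqrt\tau/A=16\tau\sqrt\Lambda/A$. There are at most $2KN^2T/\tau$ such lists and at most $\Lambda$ lengths. This gives $O(K^3N^2\sqrt T\Lambda^{7/2})$ packets in expectation.

The epoch counts add at most $KN^2T/W=O(K^5N^2\sqrt T\Lambda^3)$ packets. Each packet has $O(\Lambda)$ bits, including its header, and crosses each edge at most once. ∎

#### A.1.6 Proof of Theorem 3.5

The epoch counts arrive within $\Delta(d+1)\le W$ steps, so $v$ can compute $\mu_t$ and $y_t^v$. By (2), $\sum_va_t^v=0$.

On $\mathcal G_t$, bound (9) also holds with $p_t$ in place of $p(y_t^v)$. Apply Lemma 3.3(iii) at $\hat L_{t-1}$ with increment $-a_t^v$, and average over $v$. The linear terms cancel, leaving

$$\Big\|\frac1N\sum_vp(y_t^v)-p_t\Big\|_1=O(T^{-1/2}).$$

Lemma 3.2 with $n=N$ and $D=0$ completes the proof. ∎

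### A.2 Lower bounds

We realize all draws of the agents by independent random seeds, which include the $\omega_t$. In the proofs of the theorems, $U_k$ consists of all these seeds together with $\sigma_1,\dots,\sigma_{k-1}$. It is independent of $\sigma_k$. It determines the history before block $k$, including the messages in transit.

#### A.2.1 Proof of Lemma 4.3

Given $\sigma_1,\dots,\sigma_M$, draw $i^*\sim\pi_M$ independently of the seeds. For $t$ in block $k$, the vectors $\sigma_{k+1},\dots,\sigma_M$ are independent of $\mathcal H_t$. By the martingale property, the conditional law of $i^*$ given $\mathcal H_t$ is $\pi_k$. Since $\ell_t$ is $\mathcal H_t$-measurable,

$$\mathbb E\big[\ell_t(I_t(v))-\ell_t(i^*)\big]=\mathbb E\langle q_t-\pi_k,\ell_t\rangle=\tfrac12\mathbb E\|q_t-\pi_k\|_1.$$

Sum over $t$. Keeping the rule (5) unchanged, fix a value of $(\sigma_1,\dots,\sigma_M,i^*)$ for which the conditional expectation of the total loss difference is at least its mean. ∎

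#### A.2.2 Proof of Lemma 4.4

At step $t$ of block $k$, guess $\sigma_k(j)$ to be the sign of

$$m\big(r_t(2j-1)-r_t(2j)\big)-x_{k-1}(j),$$

with ties broken as $+1$. Let $e_{t,j}$ be the error probability, and let $H_2$ be the binary entropy function. Fano's inequality and subadditivity of entropy give

$$\sum_jH_2(e_{t,j})\ge H(\sigma_k\mid U_k,Y_k)\ge m-H(Y_k).$$

By concavity, the average $\bar e$ of the $e_{t,j}$ satisfies $H_2(\bar e)\ge1/2$. Hence $\bar e\ge0.11$.

Walk $j$ is absorbed before block $k$ with probability at most $\mathbb E\,x_{k-1}(j)^2\le M\epsilon^2\le0.04$. Let $V_t\in[0,1]$ be the fraction of indices $j$ that are wrongly guessed and not absorbed before block $k$. The average over $t$ of $\mathbb EV_t$ is at least $0.07$. The average of $\mathbb P(V_t\ge0.03)$ is therefore at least $0.04$.

Each index counted by $V_t$ has $|m(r_t(2j-1)-r_t(2j))-x_k(j)|\ge\epsilon$. Its pair of arms thus contributes at least $\epsilon/m$ to $\|r_t-\pi_k\|_1$. Consequently $\|r_t-\pi_k\|_1\ge\epsilon V_t$. ∎

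#### A.2.3 Proof of Theorem 4.1

Let $\mathcal H_t$ include all past actions, messages and shared random variables. The seeds of step $t$ are fresh, so $q_t$ is a function of the view of $v$ at the end of step $t-1$.

Let $S\ni v$ attain $F=F(v)$. Let $Y_k$ list the losses observed by members of $S$ during block $k$, and the messages sent into $S$ during that block. By induction over steps, $(U_k,Y_k)$ determines the views of all members of $S$ throughout block $k$. In particular it determines $q_t$. This uses nothing about how the agents outside $S$ compute their messages.

The losses are binary, and strings have a prefix-free encoding that takes $2l+1$ bits for length $l$. Hence

$$\sum_kH(Y_k)\le|S|T+\sum_{e\in\partial S}(2b_e+1)T\le3FT.$$

If $m\ge12F$, take $B=\min\{T,\lfloor m/(12F)\rfloor\}$. Since $M\ge T/(2B)$, we have $3FT\le Mm/2$, and Lemma 4.4 applies with $r_t=q_t$.

If $m<12F$, take $B=1$. Then $q_t$ is a function of $U_k$ alone, and Lemma 4.4 applies with constant $Y_k$.

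In both cases $B\ge\min\{T,K/(72F)\}$. Lemmas 4.3 and 4.4, together with (4), give

$$R_T^v\ge0.0006\,MB\epsilon=\Omega(\sqrt{BT})=\Omega\Big(\min\Big\{T,\sqrt{KT/F}\Big\}\Big).\qquad∎$$

#### A.2.4 An auxiliary lemma

**Lemma A.2.** *Let $P,Q$ be laws on $\mathcal A^B$. Let $q_t,r_t$ be their conditional laws of coordinate $t$ given the preceding coordinates, defined arbitrarily on null prefixes. If $\gamma>0$ and $s=\gamma\sqrt B\le1/2$, then*

$$\frac1B\sum_{t=1}^BQ\big(\|q_t-r_t\|_1\ge\gamma\big)\le\frac{60\,\mathrm{TV}(P,Q)}s.$$

*Proof.* Write $\mathrm{TV}=\mathrm{TV}(P,Q)$ and work under $\bar P=(P+Q)/2$. Let $Z_t$ be $(P-Q)/(P+Q)$ evaluated at the prefix of length $t$. This is a martingale with $Z_0=0$ and $\mathbb E|Z_t|\le\mathbb E|Z_B|=\mathrm{TV}$. Bayes' rule gives

$$\mathbb E\big[\,|Z_t-Z_{t-1}|\ \big|\ \text{first }t-1\text{ coordinates}\big]=\tfrac12(1-Z_{t-1}^2)\,\|q_t-r_t\|_1.$$

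For $a>0$, let $\psi_a$ be the convex function with $\psi_a(0)=\psi_a'(0)=0$ and $\psi_a''=\mathbb I_{[-a,a]}/(2s)$. Then $\psi_{2s}(z)\le|z|$. For $|z|\le s$ and any $u$,

$$\psi_{2s}(z+u)-\psi_{2s}(z)-\psi_{2s}'(z)u\ge\psi_s(|u|).$$

Let $E_t$ be the event that $|Z_{t-1}|\le s$ and $\|q_t-r_t\|_1\ge\gamma$. By Jensen's inequality, on $E_t$ the submartingale $\psi_{2s}(Z_t)$ has conditional expected increment at least

$$\psi_s(3\gamma/8)=\frac{9\gamma^2}{256s}\ge\frac s{29B}.$$

Its total expected increase is at most $\mathrm{TV}$, so $\frac1B\sum_t\bar P(E_t)\le29\,\mathrm{TV}/s$. Markov's inequality gives $\bar P(|Z_{t-1}|>s)\le\mathrm{TV}/s$. Adding the two bounds and using $Q\le2\bar P$ proves the lemma. ∎

#### A.2.5 Proof of Theorem 4.2

Take $B=\lfloor K/4\rfloor$, so that $K/8\le B\le m/2$. Let $\mathcal H_t$ be generated by $\sigma_1,\dots,\sigma_{k(t)}$ and the past actions of $v$ only. The adversary (5) is then adaptive. Extend its rule, and the strategy of $v$, arbitrarily to histories of probability zero.

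*The silent run.* For each block $k$, rerun agent $v$ from its true view at the start of the block, with the same seeds. Replace every message arriving during the block by the empty string, and let the adversary apply its rule to the actions of this run.

Let $g$ consist of $\sigma_1,\dots,\sigma_{k-1}$ and the actions of $v$ before the block. Given $(g,\sigma_k)$, let $P$ and $Q$ be the laws of the $B$ actions of $v$ in the true and silent runs. The one-step conditionals of $P$ are the $q_t$. Denote those of $Q$ by $r_t$.

Let $\rho_k$ be the probability that a nonempty message reaches $v$ during block $k$. The two runs agree unless this happens, so

$$\mathbb E\,\mathrm{TV}(P,Q)\le\rho_k,\qquad\sum_k\rho_k\le c\sqrt T. \tag{10}$$

*The silent run cannot track.* Let $Y_k\in\{0,1\}^B$ be the losses observed in the silent run. We claim that along this run, $r_t$ is a function of $(U_k,Y_k)$.

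Fix $(g,\sigma_k)$ and a prefix $a$ of actions in the block. Together they determine the losses $y$ observed along $a$. The silent run begins with $a$ exactly when $v$, fed the losses $y$, produces $a$. For fixed $(a,y)$, this event and the next action depend only on $U_k$.

Now $g$ is a function of $U_k$, and $U_k$ is independent of $\sigma_k$. Hence $r_t$ depends on $(g,\sigma_k,a)$ only through $(g,a,y)$. Along the silent run this triple is determined by $(U_k,Y_k)$, which proves the claim.

Since $H(Y_k)\le B\le m/2$, Lemma 4.4 applies. With $\gamma=0.015\epsilon$, it gives

$$\frac1{MB}\sum_t\mathbb E\,Q\big(\|r_t-\pi_{k(t)}\|_1\ge2\gamma\big)\ge0.04.$$

*Transfer to the true run.* Put $s=\gamma\sqrt B$. The assumption $T\ge K^2$ gives $M\ge B$, and hence $s\le1/2$. By (4), $sM\ge\sqrt T/600$.

Use Lemma A.2 to replace $r_t$ by $q_t$, and then the definition of total variation to replace $Q$ by $P$. With (10), this yields

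$$\frac1{MB}\sum_t\mathbb P\big(\|q_t-\pi_{k(t)}\|_1\ge\gamma\big)\ \ge\ 0.04-\Big(\frac{60}s+1\Big)\frac{c\sqrt T}M\ \ge\ 0.04-36600\,c.$$

For small enough $c$, the right side is at least $0.02$. Lemma 4.3 and (4) then give

$$R_T^v\ge0.01\,MB\gamma=\Omega(\sqrt{BT})=\Omega(\sqrt{KT}).$$

Decreasing $c$ if necessary completes the proof. ∎
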